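\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Hn}{\mathsf{H}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vr}{V_{\rm ref}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\rows}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A Sharp Rank Bound and Exactness Conditions for Semidefinite
Relaxation of Optimal Power Flow in Unbalanced Multiphase Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the rank of the semidefinite relaxation of optimal power flow in an
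$m$-phase network in terms of its critical phases, those whose injection is priced
or reaches a limit. Zhou, Chen and Low asserted that on a tree the relaxation is
exact if no two critical buses are adjacent. We show that this fails for every
$m\ge2$: the correct conclusion is rank at most $m$, and rank $m$ occurs. Our bound
holds under weaker hypotheses, which let every bus be critical, admit some meshed
networks, and require neither strict feasibility nor uniqueness. For $m\ge3$ we
determine precisely which placements of critical phases on a tree guarantee
exactness. We also prove exactness, at any loading, for a class of coupled
three-phase networks.
\end{abstract}

\section{Introduction}
Optimal power flow (OPF) asks for the cheapest operating point of a power network
\cite{carpentier}. It is NP-hard even on trees \cite{lehmann}, but its conic and
semidefinite programming (SDP) relaxations \cite{jabr,bai} often return a global
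optimum \cite{lavaei}. For single-phase radial networks several sufficient
conditions explain this, e.g., \cite{bose,sojoudi,gan15}.

Less is known about unbalanced networks with $m$ coupled phases, to which the
relaxation was extended in \cite{dallanese,gan14}. The closest work is by Zhou, Chen
and Low \cite{zcl}. Their main theorem asserts exactness on a tree when the buses
that enter the cost or have a tight injection limit are pairwise non-adjacent.
Later conditions concern nearly equal nodal prices \cite{thesis} or a cost dominated
by losses \cite{fang}, and delta connections are treated in \cite{delta}; we do not
use these results. General sparsity arguments give an optimal solution of rank at
most the treewidth plus one \cite{laurent,madani}, which is $2m$ for the bus-phase
graph of a fully coupled radial network. For real SDPs on such graphs, E.-Nagy,
Laurent and Varvitsiotis \cite{nagy} obtain rank $m$ when only the diagonal is
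constrained. This excludes injection limits.

In this paper we correct and extend the theorem of \cite{zcl}. It cannot be
strengthened as stated, because it is false: Section~\ref{sec:example} gives a
counterexample with two buses. We prove instead a rank bound that needs no
assumption on adjacency (Theorem~\ref{thm:rank}). It gives rank at most $m$ whenever
the two ends of each line have at most $m$ critical phases in total, and this is best
possible even under the hypotheses of \cite{zcl} (Theorem~\ref{thm:sharp}). We then
find the necessary and sufficient condition that must replace non-adjacency if
exactness is to hold for all line data (Theorem~\ref{thm:pattern}). Finally, we use
the sign pattern of three-phase lines to prove exactness beyond that condition
(Theorem~\ref{thm:three}).

\section{System Model}
\subsection{Network Structure}
Let $\G$ be a connected simple graph on the buses $0,\dots,n-1$, where $n\ge2$ and bus
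$0$ is the slack bus. We write $j\sim k$ if $(j,k)$ is a line. Each bus has phases
$1,\dots,m$, and a \emph{pair} is a bus-phase pair $(j,\phi)$. The admittance matrix
$Y\in\C^{mn\times mn}$ has $m\times m$ blocks $Y_{jk}$, which vanish for distinct
non-adjacent buses. Row $\phi$ of $Y_{jk}$ is denoted $Y_{jk}^{\phi,:}$.

Our rank bound uses only this zero pattern, so shunts and singular line admittances
are allowed. We call the network \emph{standard} if, as in \cite{zcl},
\[
Y_{jk}=-y_{jk}\ \ (j\sim k),\qquad Y_{jj}=\sum_{k:k\sim j}y_{jk},
\]
with invertible line admittances $y_{jk}=y_{kj}$. All our counterexamples are
standard.

Throughout, $e_\phi$ is a coordinate vector, $\one$ is the all-ones vector,
$J=\one\one^\T$ and $\omega=e^{2\pi\iu/3}$. Real and imaginary parts are taken
entrywise. A \emph{half-plane} is a closed half-plane of $\C$ with $0$ on its boundary.

\subsection{Optimal Power Flow}
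For a Hermitian matrix $W$ with $m\times m$ blocks $W_{jk}$, put
\begin{equation}\label{eq:s}
s_j^\phi(W)=(W_{jj}Y_{jj}^\Hn)_{\phi\phi}+\sum_{k:k\sim j}(W_{jk}Y_{jk}^\Hn)_{\phi\phi}.
\end{equation}
If $W=VV^\Hn$ for a voltage vector $V$, this is the power injected at $(j,\phi)$.
Given prices $c_j^\phi\in\C$, the SDP relaxation of OPF is
\begin{subequations}\label{eq:sdp}
\begin{align}
\underset{W\succeq0}{\text{minimize}}\quad
 &\sum_{j,\phi}\re\big(\overline{c_j^\phi}\,s_j^\phi(W)\big)\\
\text{subject to}\quad
 &(\underline V_j^\phi)^2\le (W_{jj})_{\phi\phi}\le(\overline V_j^\phi)^2,\label{eq:v}\\
 &\underline p_j^\phi\le\re s_j^\phi(W)\le\overline p_j^\phi,\\
 &\underline q_j^\phi\le\im s_j^\phi(W)\le\overline q_j^\phi,\\
 &W_{00}=\Vr\Vr^\Hn.\label{eq:slack}
\end{align}
\end{subequations}
The limits apply to all pairs. Voltage limits are positive and finite, while
injection limits may be infinite. OPF itself is \eqref{eq:sdp} restricted to matrices
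of rank one. We assume that \eqref{eq:sdp} is feasible, so its minimum is attained by
compactness.

\begin{definition}
Problem \eqref{eq:sdp} is \emph{exact} if it has an optimal solution of rank one.
\end{definition}

We often write $W=VV^\Hn$ where $V$ has several columns. Then $V_j$ is the block of
$m$ rows at bus $j$, and $V_j^\phi$ is one of these rows. Constraint \eqref{eq:slack}
says that $V_0=\Vr u$ for a unit row $u$. Recall that two matrices of the same size
with $AA^\Hn=A'A'^\Hn$ satisfy $A'=AU$ for a unitary $U$. We refer to right
multiplication by a unitary matrix as a \emph{rotation}.

\section{Perturbation Analysis}
We first show how to lower the rank of a small positive semidefinite matrix by
perturbing it in prescribed directions.

\subsection{Perturbing an Off-Diagonal Block}
\begin{lemma}\label{lem:block}
Let $P,Q,C$ be $r\times r$ matrices with
\[
M(C):=\begin{bmatrix}P&C\\C^\Hn&Q\end{bmatrix}\succeq0 .
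\]
Let $\mathcal K$ be either of the following cones:
\begin{itemize}
\item[(a)] the matrices $\Delta$ with $\Delta_{ii}\in\mathbb R_{\ge0}\,h_i$ for all
$i$, where $h_1,\dots,h_r$ are given nonzero complex numbers;
\item[(b)] the skew-Hermitian matrices.
\end{itemize}
Then for some $C'\in C+\mathcal K$, the matrix $M(C')$ is positive semidefinite of
rank at most $r$.
\end{lemma}
\begin{proof}
Suppose first that $M(C)\succ0$. Then $C$ is an interior point of the compact convex
set
\[
\Omega=\{C':M(C')\succeq0\}=\{P^{\frac12}UQ^{\frac12}:\|U\|_2\le1\}.
\]
Let $\langle A,B\rangle=\re\tr(A^\Hn B)$. Put $L=\diag(h_i)$ in case (a) and $L=\iu I$
in case (b), and let $C'$ maximize $\langle L,\cdot\rangle$ on
$\Omega\cap(C+\mathcal K)$. Since $C+\mathcal K$ meets the interior of $\Omega$, the
normal cone of the intersection is the sum of the normal cones
\cite[Cor.~23.8.1]{rockafellar}. So there is a $Z$ normal to $\Omega$ at $C'$ such that
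$L-Z$ is normal to $C+\mathcal K$ at $C'$. As $C'+\mathcal K\subseteq C+\mathcal K$,
\[
\langle Z,\Delta\rangle\ge\langle L,\Delta\rangle\quad\text{for all }\Delta\in\mathcal K .
\]
In case (a) the off-diagonal entries of $\Delta$ are free, so $Z$ is diagonal, and
$\re(\overline{Z_{ii}}h_i)\ge|h_i|^2>0$. In case (b), $Z-\iu I$ is Hermitian. In both
cases $Z$ is invertible.

Write $C'=P^{1/2}UQ^{1/2}$ and take a singular value decomposition
$P^{1/2}ZQ^{1/2}=U_1\Sigma U_2^\Hn$. The contraction $U_1^\Hn UU_2$ maximizes
$\langle\Sigma,\cdot\rangle$ among all contractions. As $\Sigma\succ0$, its diagonal
entries equal $1$, so it is the identity. Thus $U$ is unitary,
$Q-C'^\Hn P^{-1}C'=0$, and $M(C')$ has rank $r$.

In general, apply this to $M(C)+\varepsilon I$ and let $\varepsilon\downarrow0$. The
resulting matrices $C'$ are bounded. Any limit point has the required properties,
since they are closed conditions.
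\end{proof}

\subsection{Perturbing a Diagonal Block}
For $r=1$, the next lemma says that a polygon in space can be laid flat without
changing its side lengths. A related rank bound for capacity-achieving covariances
appears in \cite{vu}.

\begin{lemma}\label{lem:polygon}
Let $X\succeq0$ be $m\times m$ and let $B\in\C^{r\times m}$, $r\ge1$. There is an
$X'\succeq0$ of rank at most $r$ with the same diagonal as $X$ and with
$BX'B^\Hn=BXB^\Hn$.
\end{lemma}
\begin{proof}
Let $X$ be the Gram matrix of rows $v_1,\dots,v_m$, let $b_i$ be the columns of $B$,
and put $S_i=\sum_{l\le i}b_lv_l$. We construct rows $v_i'\in\C^{1\times r}$ with
$\|v_i'\|=\|v_i\|$ such that $S_i'=\sum_{l\le i}b_lv_l'$ satisfies
$S_i'S_i'^\Hn=S_iS_i^\Hn$. Their Gram matrix is then the required $X'$.

Start from $S_0=0$ and $S_0'=0$. At step $i$, apply Lemma~\ref{lem:block}(b) with
\[
P=S_{i-1}S_{i-1}^\Hn,\quad Q=\|v_i\|^2b_ib_i^\Hn,\quad C=S_{i-1}v_i^\Hn b_i^\Hn .
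\]
Factoring $M(C')$ gives $r\times r$ matrices $S,T$ with $SS^\Hn=P$, $TT^\Hn=Q$ and
$ST^\Hn=C'$. After a common rotation, $S=S_{i-1}'$. The form of $Q$ implies
$T=b_iv_i'$ for a row $v_i'$ of norm $\|v_i\|$. Since $C'-C$ is skew-Hermitian,
$S_i'S_i'^\Hn=P+Q+C+C^\Hn=S_iS_i^\Hn$.
\end{proof}

\begin{lemma}\label{lem:star}
Let $X\succeq0$ and $A$ be $m\times m$, let $F$ be a nonempty set of phases, and let
$h_\phi\ne0$ for $\phi\in F$. There is an $X'\succeq0$ of rank at most $|F|$, with the
same diagonal and the same $F\times F$ block as $X$, such that
\[
\big((X'-X)A^\Hn\big)_{\phi\phi}\in\mathbb R_{\ge0}\,h_\phi\quad\text{for all }\phi\in F .
\]
\end{lemma}
\begin{proof}
Fix $\psi\notin F$. For $\phi\in F$ put $d_\phi=h_\phi/\overline{A_{\phi\psi}}$, or
$d_\phi=1$ if $A_{\phi\psi}=0$. In the principal submatrix of $X$ on $F\cup\{\psi\}$,
add $td_\phi$ to each entry $(\phi,\psi)$ and its conjugate to the entry
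$(\psi,\phi)$. Take the largest $t\ge0$ for which the submatrix remains positive
semidefinite. It is then singular, so it is the Gram matrix of rows in
$\C^{1\times|F|}$.

Do this separately for each $\psi\notin F$. The $F\times F$ block never changes, so
after rotations all these factorizations have the same rows on $F$. Let $X'$ be the
Gram matrix of the $m$ rows so obtained. Each term
$(X'-X)_{\phi\psi}\overline{A_{\phi\psi}}$ is a nonnegative multiple of $h_\phi$. If $F$
contains every phase, take $X'=X$.
\end{proof}

\section{Sufficient Conditions}
\subsection{Notations}
We \emph{mark} a set of finite injection limits that includes every limit that is
tight at some optimal solution of \eqref{eq:sdp}. Any such set may be used. If all
finite limits are marked, the conditions below can be checked before solving
\eqref{eq:sdp}.

Let $\N_j^\phi\subset\C$ consist of the price $c_j^\phi$ if it is nonzero, together
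with $1$, $-1$, $\iu$, $-\iu$ if, respectively, $\overline p_j^\phi$,
$\underline p_j^\phi$, $\overline q_j^\phi$, $\underline q_j^\phi$ is marked.

\begin{definition}
The pair $(j,\phi)$ is \emph{critical} if $\N_j^\phi\ne\emptyset$. The set of critical
phases at bus $j$ is $F_j$, and the bus is \emph{critical} if $F_j\neq\emptyset$.
\end{definition}

The next definition applies the linear separability condition of Bose, Gayme, Chandy
and Low \cite{bose} to an uncoupled phase, such as that of a single-phase lateral.

\begin{definition}
A phase $\phi\in F_j\cap F_k$ is \emph{separable} on the line $(j,k)$ if the rows
$Y_{jk}^{\phi,:}$ and $Y_{kj}^{\phi,:}$ vanish outside position $\phi$, and one
half-plane contains all the numbers
\[
\nu\,(Y_{jk})_{\phi\phi}\ \ (\nu\in\N_j^\phi),\qquad
\overline{\nu\,(Y_{kj})_{\phi\phi}}\ \ (\nu\in\N_k^\phi).
\]
\end{definition}

For each line put
\[
w_{jk}=|F_j|+|F_k|-\#\{\text{phases separable on }(j,k)\}.
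\]
Note that $w_{jk}\ge\max\{|F_j|,|F_k|\}$. For each bus put
\[
\rows_k=\{Y_{jk}^{\phi,:}:\ j\sim k,\ \phi\in F_j\}.
\]
If every row in $\rows_k$ vanishes outside $F_k$, let $r_k=|F_k|$. Otherwise let
\begin{equation}\label{eq:span}
r_k=\dim\operatorname{span}\big(\rows_k\cup\{e_\phi^\T,\,Y_{kk}^{\phi,:}:\phi\in F_k\}\big).
\end{equation}
In both cases $r_k\le m$. Finally, let
\[
\rho=\max\Big\{1,\ \max_{k\ne0}r_k,\ \max_{j\sim k}w_{jk}\Big\}.
\]

\subsection{Main Results}
We use two basic conditions.
\begin{itemize}
\item[B1:] Every cycle of $\G$ has a line with no critical end.
\item[B2:] Each set $\N_j^\phi$ lies in a half-plane.
\end{itemize}
Every tree satisfies B1. Condition B2 says that each injection can move in some
direction without raising the cost or approaching a marked limit.

\begin{theorem}\label{thm:rank}
Under B1 and B2, problem \eqref{eq:sdp} has an optimal solution of rank at most $\rho$.
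\end{theorem}

Since $r_k\le m$, we obtain the following at once.

\begin{corollary}\label{cor:m}
If B1 and B2 hold and $|F_j|+|F_k|\le m$ on every line, then \eqref{eq:sdp} has an
optimal solution of rank at most $m$.
\end{corollary}

For comparison, \cite[Thm.~2]{zcl} asserts exactness for a standard network when
\eqref{eq:sdp} has a unique optimal solution, the limits tight there are marked, and
the following hold.
\begin{itemize}
\item[A1:] Some feasible point satisfies all limits strictly.
\item[A2:] $\G$ is a tree.
\item[A3:] No two critical buses are adjacent.
\item[A5:] No real or reactive injection has a positive price and a tight lower limit,
or a negative price and a tight upper limit.
\end{itemize}
By A1 and A5 each $\N_j^\phi$ lies in a closed quadrant, so these hypotheses imply
those of Corollary~\ref{cor:m}. The corollary covers more: on a three-phase tree,
for instance, every bus may have a critical phase. Its conclusion cannot be improved
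under the stronger hypotheses, however weakly the phases are coupled.

\begin{theorem}\label{thm:sharp}
Let $m\ge2$, $0<\kappa<1$, and $0<\underline V<|\Vr^\phi|<\overline V$ for all $\phi$.
There is a standard star network, with voltage limits $\underline V,\overline V$ at
every pair, no injection limits and one critical bus, for which \eqref{eq:sdp} has a
unique optimal solution, and this solution has rank $m$. Each line admittance is
symmetric, has positive definite real part, and has off-diagonal entries at most
$\kappa$ times its diagonal entries in modulus.
\end{theorem}

This instance satisfies A1 (take $V_j=\Vr$ for all $j$) and all other hypotheses of
Theorems 1 and 2 and Corollary 1 of \cite{zcl}. Those statements therefore fail for
every $m\ge2$. The next theorem identifies what the locations of the critical pairs
can guarantee.

\begin{theorem}\label{thm:pattern}
Let $\G$ be a tree, let $m\ge3$, and let $K$ be a set of pairs. The following are
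equivalent.
\begin{itemize}
\item[(i)] For each $k\ne0$, bus $k$ and its neighbors together carry at most one pair
of $K$.
\item[(ii)] Every instance of \eqref{eq:sdp} on $\G$ that satisfies B2 and has all its
critical pairs in $K$ is exact.
\end{itemize}
The equivalence remains true if (ii) is restricted to standard networks with
symmetric line admittances.
\end{theorem}

To go beyond (i) one must use more than the locations. Call a row
$a\in\C^{1\times3}$ \emph{admissible} if
\[
x_1x_2+x_2x_3+x_3x_1\le0
\]
for every real linear combination $x$ of $\re a$ and $\im a$. A row whose entries sum
to zero is admissible. So is any complex multiple of a real row with one entry $1$
and two entries in $[-1,0]$, which describes mutual admittances opposite in sign to
the self admittance and no larger. Consider two more conditions.
\begin{itemize}
\item[B3:] $w_{jk}\le1$ on every line.
\item[B4:] At each non-critical bus $k\ne0$, all rows in $\rows_k$ are admissible, and
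all but at most one are complex multiples of real rows.
\end{itemize}

\begin{theorem}\label{thm:three}
If $m=3$ and B1--B4 hold, then \eqref{eq:sdp} is exact.
\end{theorem}

Here $\rho$ may equal $3$, and there is no restriction on loading, network size or
voltage limits. In particular, non-adjacency does suffice for single-phase devices on
transposed lines whose self and mutual impedances have the same angle.

\begin{corollary}\label{cor:three}
Consider a standard three-phase tree with $\one^\T\Vr=0$ and
$y_{jk}^{-1}=z_{jk}(I+\mu_{jk}J)$, where $z_{jk}\in\C\setminus\{0\}$ and
$\mu_{jk}\ge0$. Suppose that the slack bus has no injection limits and has the same
price on all phases, and that every other bus has at most one critical phase. If B2
and A3 hold, then \eqref{eq:sdp} is exact.
\end{corollary}

\section{Proof of Main Results}
\subsection{Review}
The argument in \cite{zcl} starts from an optimal dual matrix of a perturbed problem
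and studies its null space. The existence of that matrix is deduced from A1 by
Slater's condition. For $m\ge2$, however, \eqref{eq:slack} makes every feasible $W$
singular, so Slater's condition does not hold. Section~\ref{sec:example} shows that
the multipliers can indeed fail to exist.

We work with the primal solution instead. We lower its rank at each bus and across
each line, and then join the pieces by rotations. Joining Gram representations is the
usual method of positive semidefinite completion \cite{grone,laurent}; see also
\cite{nagy,kojima} for passing from local to global rank bounds. What
Lemmas~\ref{lem:block}--\ref{lem:star} add is control of every critical injection.

\subsection{Preliminaries}
Assume B1 and B2, and let $W$ be optimal. Define the convex cones
\[
\cone_j^\phi=\{d\in\C:\re(\bar\nu d)\le0\text{ for all }\nu\in\N_j^\phi\}.
\]
Adding an element of $\cone_j^\phi$ to $s_j^\phi$ preserves the marked limits and does
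not raise the cost. By B2 we can fix a nonzero $h_j^\phi\in\cone_j^\phi$.

By B1, the lines with $w_{jk}\ge1$ form a forest on the buses. Root each component.
For a line of the forest with parent $j$ and child $k$, we define $w_{jk}\times m$
matrices $B_{jk}$ and $B_{kj}$ row by row, and attach a nonzero direction to each row:
\begin{center}
\begin{tabular}{l|ccc}
one row for each & $B_{jk}$ & $B_{kj}$ & direction\\\hline
$\phi\in F_j$, not separable & $e_\phi^\T$ & $Y_{jk}^{\phi,:}$ & $h_j^\phi$\\[3pt]
$\phi\in F_k$, not separable & $Y_{kj}^{\phi,:}$ & $e_\phi^\T$ & $\overline{h_k^\phi}$\\[3pt]
separable $\phi$ & $e_\phi^\T$ & $e_\phi^\T$ & $d_\phi$
\end{tabular}
\end{center}
Here $d_\phi$ is an outer normal of the half-plane in the definition of separability,
so that
\[
\overline{(Y_{jk})_{\phi\phi}}\,d_\phi\in\cone_j^\phi,\qquad
\overline{(Y_{kj})_{\phi\phi}\,d_\phi}\in\cone_k^\phi .
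\]
Put $C_{jk}=B_{jk}W_{jk}B_{kj}^\Hn$. Its diagonal entries of the three kinds are
\[
(W_{jk}Y_{jk}^\Hn)_{\phi\phi},\qquad
\overline{(W_{kj}Y_{kj}^\Hn)_{\phi\phi}},\qquad (W_{jk})_{\phi\phi}.
\]
Hence, if each diagonal entry of $C_{jk}$ changes by a nonnegative multiple of its
direction, the term of this line in each critical injection \eqref{eq:s} changes by an
element of the corresponding cone.

\begin{definition}
A matrix $X\succeq0$ is a \emph{substitute} for $W_{kk}$ if
\begin{itemize}
\item[S1:] $X$ and $W_{kk}$ have the same diagonal;
\item[S2:] $B_{kj}(X-W_{kk})B_{kj}^\Hn\succeq0$ for every neighbor $j$ of $k$ in the
forest;
\item[S3:] $((X-W_{kk})Y_{kk}^\Hn)_{\phi\phi}\in\cone_k^\phi$ for all $\phi\in F_k$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:glue}
Let $r\ge1$ be an integer with $r\ge w_{jk}$ on every line. If each $W_{kk}$, $k\ne0$,
has a substitute $X_k$ of rank at most $r$, then \eqref{eq:sdp} has an optimal solution
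of rank at most $r$.
\end{lemma}
\begin{proof}
Put $X_0=W_{00}$, which has rank one and is a substitute for itself. For each line of
the forest, $W\succeq0$ and S2 give
\[
\begin{bmatrix}B_{jk}X_jB_{jk}^\Hn&C_{jk}\\C_{jk}^\Hn&B_{kj}X_kB_{kj}^\Hn\end{bmatrix}\succeq0 .
\]
Apply Lemma~\ref{lem:block}(a) with the directions in the table. It yields a matrix
$C_{jk}'$ and $w_{jk}\times r$ matrices $S,T$ with
\[
SS^\Hn=B_{jk}X_jB_{jk}^\Hn,\ \ TT^\Hn=B_{kj}X_kB_{kj}^\Hn,\ \ ST^\Hn=C_{jk}'.
\]

Choose $m\times r$ matrices $V_k$ with $V_kV_k^\Hn=X_k$, and traverse the forest from
its roots. At the line from $j$ to $k$, first rotate $S$ and $T$ together so that
$S=B_{jk}V_j$. Then rotate $V_k$ so that $B_{kj}V_k=T$. At the end, $W'=VV^\Hn$ has rank
at most $r$, has diagonal blocks $X_k$, and satisfies
$B_{jk}W'_{jk}B_{kj}^\Hn=C_{jk}'$ on the forest.

By S3 and the choice of directions, $s_j^\phi(W')-s_j^\phi(W)\in\cone_j^\phi$ for every
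critical pair. Thus $W'$ satisfies \eqref{eq:v}, \eqref{eq:slack} and the marked
limits, and it costs no more than $W$. The same holds for $W_t=(1-t)W+tW'$ with
$0\le t\le1$. Take the largest such $t$ for which $W_t$ is feasible. Then $W_t$ is
optimal, so no unmarked limit is tight at $W_t$. If $t<1$, we could therefore increase
$t$. Hence $t=1$ and $W'$ is optimal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}
By Lemma~\ref{lem:glue}, it suffices to find a substitute of rank at most
$\max\{1,r_k\}$ for each $W_{kk}$ with $k\ne0$. Every row of every $B_{kj}$ either lies
in $\rows_k$ or equals $e_\phi^\T$ with $\phi\in F_k$.

Suppose that all rows in $\rows_k$ vanish outside $F_k$. If $F_k=\emptyset$, any
positive semidefinite matrix of rank one with the right diagonal is a substitute.
Otherwise apply Lemma~\ref{lem:star} with $F=F_k$, $A=Y_{kk}$ and $h_\phi=h_k^\phi$.
This gives S1 and S3, and S2 holds because the $F_k\times F_k$ block is unchanged.

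In the remaining case, apply Lemma~\ref{lem:polygon} with the rows of $B$ forming a
basis of the span in \eqref{eq:span}. The resulting $X$ satisfies S1, and
$a(X-W_{kk})b^\Hn=0$ for all rows $a,b$ in that span. So the expressions in S2 and S3
vanish.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sharp}}
Join bus $1$ to the slack bus by a line of admittance $\delta I$, where $\delta>0$.
For each $\phi<\psi$ and each $\zeta\in\{1,\iu,-1,-\iu\}$, join bus $1$ to a new leaf by
a line of admittance
\[
I+\kappa\zeta\,(e_\phi e_\psi^\T+e_\psi e_\phi^\T).
\]
There are $N=2m(m-1)$ such lines, and their admittances sum to $NI$. Let $\mathcal A$
be the list of all their columns. The cost is $\sum_\phi\re s_1^\phi$.

Let $W=VV^\Hn$ be feasible, with $V_0=\Vr u$, and put $X=W_{11}$. Write $a_{k\chi}$ for
column $\chi$ of the admittance of the line to the new leaf $k$. The cost equals
\begin{multline*}
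(N+\delta)\tr X-\sum_{k,\chi}\re\big(a_{k\chi}^\Hn V_1(V_k^\chi)^\Hn\big)\\
-\delta\re\big(\Vr^\Hn V_1u^\Hn\big).
\end{multline*}
By the Cauchy--Schwarz inequality, this is at least
\begin{multline*}
f_\delta(X):=(N+\delta)\tr X-\overline V\sum_{a\in\mathcal A}\sqrt{a^\Hn Xa}\\
-\delta\sqrt{\Vr^\Hn X\Vr}.
\end{multline*}
For every $X$ in the compact convex set
\[
\mathcal X=\{X\succeq0:\underline V^2\le X_{\phi\phi}\le\overline V^2\text{ for all }\phi\},
\]
equality is attained by taking $V_k^\chi$ of norm $\overline V$ along
$a_{k\chi}^\Hn V_1$, and $u$ along $\Vr^\Hn V_1$. If $X\succ0$, these rows are nonzero
and the choice is forced. In that case $V=DV_1$ for a matrix $D$ determined by $X$, so
$W=DXD^\Hn$ is determined by $X$ and has rank $m$. It remains to show that, for small
$\delta$, the function $f_\delta$ has a unique minimizer on $\mathcal X$ and that this
minimizer is positive definite.

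For $\phi\ne\psi$ and $a=e_\phi+\kappa\zeta e_\psi\in\mathcal A$,
\[
a^\Hn Xa=X_{\phi\phi}+\kappa^2X_{\psi\psi}+2\kappa\re(\zeta X_{\phi\psi}).
\]
As $\zeta$ varies, these numbers determine $X_{\phi\psi}$ and
$X_{\phi\phi}+\kappa^2X_{\psi\psi}$. Exchanging $\phi$ and $\psi$ and using $\kappa<1$, we
recover the diagonal too. So the linear map $X\mapsto(a^\Hn Xa)_{a\in\mathcal A}$ is
injective. Since the square root is strictly concave, $f_\delta$ is strictly convex
for every $\delta\ge0$, and it has a unique minimizer $X_\delta$.

Let $E$ be a diagonal matrix with entries $\pm1$. Conjugation by $E$ permutes the $N$
leaf admittances, so $f_0$ and $\mathcal X$ are invariant under $X\mapsto EXE$. By
uniqueness $X_0=EX_0E$ for all such $E$. Hence $X_0$ is diagonal and
$X_0\succeq\underline V^2I$. As $\delta\downarrow0$, $f_\delta$ converges uniformly to
$f_0$ on $\mathcal X$, so $X_\delta\to X_0$. Thus $X_\delta\succ0$ for small
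$\delta>0$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:pattern}}
Assume (i). Every line has an end other than the slack bus, so $w_{jk}\le1$. For
$k\ne0$, either $\rows_k=\emptyset$ and $|F_k|\le1$, or $F_k=\emptyset$ and $\rows_k$
has one element. Hence $\rho=1$, and Theorem~\ref{thm:rank} gives (ii).

Now let distinct pairs $\alpha=(j,\phi)$ and $\beta=(l,\psi)$ of $K$ violate (i). We
build an inexact instance depending on a small $\varepsilon>0$. A few pairs are
declared \emph{on} and get voltage limits $1\pm\varepsilon$. All others get limits
$\varepsilon/2$ and $2\varepsilon$. An entry of $\Vr$ is $1$ if its pair is on, and
$\varepsilon$ otherwise. Each line has admittance $y^\circ+\varepsilon I$, where
$y^\circ$ is symmetric, independent of $\varepsilon$, and zero unless specified. These
matrices are invertible for small $\varepsilon>0$. Up to an error $O(\varepsilon)$,
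uniform over all $W\succeq0$ satisfying \eqref{eq:v}, the injections can be computed
from the matrices $y^\circ$ and the on pairs alone. Only the prices and injection
limits named below are present, and these limits are marked.

\emph{Case 1: $j\sim l$, or $j=l\neq0$.}
Take the line $(j,l)$, or any line at $j$ if $j=l$, and give it
$y^\circ=e_\phi e_\psi^\T+e_\psi e_\phi^\T$. Only $\alpha$ and $\beta$ are on. Let $\tau$
be the entry $W_{\alpha\beta}$. Then
\[
s_\alpha=a+b\tau+O(\varepsilon),\qquad s_\beta=a+b\bar\tau+O(\varepsilon).
\]
Here $(a,b)=(0,1)$ if $j=l$. For $j\sim l$ we have $(a,b)=(0,-1)$ if $\phi\ne\psi$, and
$(a,b)=(2,-2)$ if $\phi=\psi$.

Put the price $(1+\iu)/b$ on $\alpha$. Up to a constant, the cost is
$\re\tau+\im\tau+O(\varepsilon)$. At $\beta$ impose the two limits
\[
\re\frac{s_\beta-a}{b}\ge0,\qquad \im\frac{s_\beta-a}{b}\le0 .
\]
Then B2 holds, and up to $O(\varepsilon)$ the limits say that $\re\tau\ge0$ and
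$\im\tau\ge0$. Two unit rows with inner product $\tau=(1+\iu)/4$ extend to a feasible
$W$ of cost $1/2+O(\varepsilon)$. A feasible $W$ of rank one has
$|\tau|=1+O(\varepsilon)$, so its cost is at least $1-O(\varepsilon)$. The instance is
not exact.

\emph{Case 2: $j=l=0$.}
Choose a neighbor $k$ of the slack bus and a phase $\chi\notin\{\phi,\psi\}$. Give the
line $(0,k)$ the matrix
$y^\circ=(e_\phi+e_\psi)e_\chi^\T+e_\chi(e_\phi+e_\psi)^\T$. The on pairs are $\alpha$,
$\beta$ and $\alpha'=(k,\chi)$. By \eqref{eq:slack} we have
$W_{\alpha\alpha'}=W_{\beta\alpha'}=:\tau$, so both $s_\alpha$ and $s_\beta$ equal
$-\tau+O(\varepsilon)$. Put the price $-1-\iu$ on $\alpha$, impose $\re s_\beta\le0$ and
$\im s_\beta\le0$, and conclude as in Case 1.

\emph{Case 3: $j\ne l$ have a common neighbor $k\ne0$.}
Let $a=(1,\omega,\omega^2)$. Choose $y^\circ_{jk}$ with row $\phi$ equal to
$(a,0,\dots,0)$, and $y^\circ_{lk}$ with row $\psi$ equal to $(\bar a,0,\dots,0)$. The on
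pairs are $\alpha$, $\beta$ and the first three phases of $k$. The cost is
$\re s_\alpha+\re s_\beta$. The slack bus has at most one on pair, so any choice of unit
rows for the on pairs extends to a feasible $W$. Conversely, normalizing these rows in
a feasible $W$ changes the cost by $O(\varepsilon)$.

Let $U$ consist of the three unit rows at $k$. After minimizing over the rows at
$\alpha$ and $\beta$, the cost is a constant minus $\|aU\|+\|\bar aU\|$, up to
$O(\varepsilon)$. Now
\[
\|aU\|^2+\|\bar aU\|^2+\|\one^\T U\|^2=9 .
\]
So $\|aU\|+\|\bar aU\|\le3\sqrt2$, with equality precisely when $\one^\T U=0$ and
$\|aU\|=\|\bar aU\|$. Three real unit rows at mutual angles $2\pi/3$ give equality. If
$U$ has one column, then $\one^\T U=0$ makes $U$ a multiple of $a^\T$ or $\bar a^\T$, and
the two norms are $0$ and $3$. By compactness, the maximum over one-column $U$ is
strictly below $3\sqrt2$. The instance is therefore not exact for small
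$\varepsilon$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:three} and Corollary \ref{cor:three}}
By B3 and Lemma~\ref{lem:glue}, we need a substitute of rank one at each bus $k\ne0$.
Suppose $k$ is critical. By B3 it has one critical phase, and any critical neighbor
has only this critical phase, which is separable on the line between them. So
$r_k=1$, and the proof of Theorem~\ref{thm:rank} supplies the substitute.

Suppose $k$ is not critical, and put $X=W_{kk}$. We need a vector $v$ such that
$vv^\Hn$ has the same diagonal as $X$ and
\begin{equation}\label{eq:gain}
|av|^2\ge aXa^\Hn\quad\text{for all }a\in\rows_k .
\end{equation}
Let $R=\re X\succeq0$, and let $R'=R+t(I-J)$ with the largest $t\ge0$ for which
$R'\succeq0$. The real $3\times3$ matrix $R'$ is singular, so $R'=xx^\T+x'x'^\T$ with
real $x,x'$. Put $v_\pm=x\pm\iu x'$. Both matrices $v_\pm v_\pm^\Hn$ have real part $R'$,
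and hence the same diagonal as $X$.

Fix $a\in\rows_k$. Let $T$ be the $2\times3$ matrix with rows $\re a$ and $\im a$, and put
$\Gamma=TRT^\T$ and $\Gamma'=TR'T^\T$. Admissibility says that $T(I-J)T^\T\succeq0$, so
$\Gamma'\succeq\Gamma\succeq0$. The matrix $TXT^\T$ is positive semidefinite with real
part $\Gamma$. Therefore $\sigma=\im(TXT^\T)_{12}$ satisfies $\sigma^2\le\det\Gamma$, and
\[
aXa^\Hn=\tr\Gamma+2\sigma\le\tr\Gamma'+2\sqrt{\det\Gamma'} .
\]
The matrices $Tv_\pm v_\pm^\Hn T^\T$ are singular, are conjugate to each other, and have
real part $\Gamma'$. By the same computation, the two numbers $|av_\pm|^2$ equal
$\tr\Gamma'\pm2\sqrt{\det\Gamma'}$ in some order. So at least one of $v_\pm$ satisfies the
inequality in \eqref{eq:gain} for this $a$. If $a$ is a multiple of a real row, then
$\det\Gamma'=0$ and both do. By B4, one choice of sign works for all of $\rows_k$. This
proves Theorem~\ref{thm:three}.

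For Corollary~\ref{cor:three}, we first merge the three phases of the slack bus. Let
$Y_0^\phi$ be the row of $Y$ indexed by $(0,\phi)$. Since $V_0=\Vr u$,
\[
\sum_\phi s_0^\phi=V_0^1(\tilde YV)^\Hn,\qquad
\tilde Y:=\sum_\phi\overline{\big(\Vr^\phi/\Vr^1\big)}\,Y_0^\phi .
\]
Replace $Y_0^1$ by $\tilde Y$ and set $c_0^2=c_0^3=0$. This changes neither problem
\eqref{eq:sdp} nor the required zero pattern of $Y$. Now every bus has at most one
critical phase, so A3 gives B3. If the slack bus contributes a row to $\rows_k$, that
row is a multiple of $\Vr^\Hn y_{0k}$. Its entries sum to zero, because $\one$ is an
eigenvector of $y_{0k}$. Every other row in $\rows_k$ is, up to order and scaling,
$(1,-\gamma,-\gamma)$ with $\gamma=\mu_{jk}/(1+2\mu_{jk})\in[0,1/2)$. Thus B4 holds and
Theorem~\ref{thm:three} applies.\hfill$\blacksquare$

\section{Discussion and Examples}
\subsection{Discussion}
For $m=1$, Theorem~\ref{thm:rank} recovers the theorem of \cite{zcl}, as well as the
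condition of \cite{bose} for OPF with voltage and injection limits. It also gives
exactness for coupled lines with any $m$. Suppose that B1, B2 and A3 hold in a
standard network, that all line admittances are multiples of one matrix, and that all
critical pairs are on the same phase. Then the rows in each $\rows_k$ are
proportional, so $\rho=1$.

If all finite limits are marked, the proof of Lemma~\ref{lem:glue} does not use the
optimality of $W$. Theorems~\ref{thm:rank} and \ref{thm:three} then hold for any
continuous cost, convex or not, that does not increase when each injection $s_j^\phi$
changes by an element of $\cone_j^\phi$.

The exactness conditions remain restrictive. A load with fixed real and reactive
power violates B2, just as it violates A1. Theorem~\ref{thm:pattern} shows that the
frequent exactness seen in simulations \cite{gan14} cannot be explained by the
locations of the critical pairs alone. We have not determined the analogue of that
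theorem for $m=2$, and we do not claim that the bound $\rho$ is sharp when $\rho>m$.

\subsection{Illustrative Examples}\label{sec:example}
Both examples are standard three-phase networks with $\Vr=(1,\omega,\omega^2)^\T$ and no
injection limits. Each violates just one hypothesis of Corollary~\ref{cor:three}.

\emph{Three critical phases.}
Take two buses joined by a line of impedance $I+J$, so that $y=I-J/4$. The voltage
limits are $0.9$ and $1.1$, and the cost is $\sum_\phi\re s_1^\phi$. With the projection
$\Pi=I-J/3$ we have $y=\frac14I+\frac34\Pi$ and $\Pi V_0=V_0$. The cost therefore equals
\[
\tfrac14\|V_1\|_F^2+\tfrac34\|\Pi V_1-\tfrac23V_0\|_F^2-1\ \ge\ \tfrac34(0.81)-1 .
\]
Equality holds precisely when $V_1=\frac23\Vr u+\one\xi$ for some row $\xi$, and all three
rows of $V_1$ have norm $0.9$. This means $u\xi^\Hn=0$ and $\|\xi\|^2=0.81-\frac49$. So
the unique optimal solution is
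\[
W^*=\begin{bmatrix}\Vr\\\frac23\Vr\end{bmatrix}\begin{bmatrix}\Vr\\\frac23\Vr\end{bmatrix}^\Hn
+\big(0.81-\tfrac49\big)\begin{bmatrix}0\\\one\end{bmatrix}\begin{bmatrix}0\\\one\end{bmatrix}^\Hn .
\]
It has rank two, although all hypotheses of \cite{zcl} hold.

The multipliers of \eqref{eq:v} and \eqref{eq:slack} affect only the diagonal blocks of
the dual matrix $A$, so $A_{01}=-y/2$. Complementary slackness, $AW^*=0$, would force
$y\one=0$, whereas $y\one=\one/4$. Thus no KKT multipliers exist.

\emph{Unequal impedance angles.}
Join bus $1$ to buses $0$, $2$ and $3$ by lines of admittance $(1+\gamma)I-\gamma J$.
Suppose that $\gamma$ is not real, that $\re\gamma>0$, and that
\[
g:=\frac{\gamma(1-\bar\gamma)}{2\re\gamma}\quad\text{satisfies}\quad|g|<2 .
\]
This holds for all non-real $\gamma$ near any point of $(0,1/2)$, and it corresponds to a
non-real $\mu_{jk}$. The cost is $\re s_2^1+\re s_3^2$. First fix all voltage magnitudes
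at $1$. With $a=(1,-\gamma,-\gamma)$ and $b=(-\gamma,1,-\gamma)$, minimizing over $V_2$ and
$V_3$ leaves
\[
2-4|\gamma|-\|aV_1\|-\|bV_1\| .
\]
All cross terms cancel in
\[
\|aV_1\|^2+\|bV_1\|^2+2\re(\gamma)\,\|V_1^1+V_1^2+gV_1^3\|^2,
\]
so this sum is a constant $\lambda$. Hence $\|aV_1\|+\|bV_1\|\le\sqrt{2\lambda}$, with
equality precisely when $V_1^1+V_1^2=-gV_1^3$ and $\|aV_1\|=\|bV_1\|$.

Assume the first equation, and put $d=V_1^1-V_1^2$ and $\theta=d\,(V_1^3)^\Hn$. The rows
$V_1^1$ and $V_1^2$ have unit norm if and only if
\[
\|d\|^2=4-|g|^2\quad\text{and}\quad\re\big((1-\gamma)\bar\gamma\theta\big)=0 .
\]
Moreover $(a-b)V_1=(1+\gamma)d$, and $(a+b)V_1$ is a negative multiple of $\gamma V_1^3$.
So the second equation reads $\re((1+\gamma)\bar\gamma\theta)=0$. Since $\gamma$ is not
real, the two conditions on $\theta$ amount to $\theta=0$. The bound is thus attained
precisely when the nonzero rows $d$ and $V_1^3$ are orthogonal, which is possible with
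two columns but not with one. By compactness the relaxation has a positive gap, and
the gap persists for voltage limits $1\pm\varepsilon$ with $\varepsilon$ small.

\section{Conclusion}
In an $m$-phase radial network, non-adjacent critical buses guarantee an optimal
solution of rank at most $m$, and no smaller rank in general. The same bound holds
under a weaker count of critical phases on each line. For $m\ge3$, rank one for all
line data requires the spacing in Theorem~\ref{thm:pattern}. Three-phase lines with a
suitable sign pattern allow single-phase devices to be placed more densely.

\end{document}
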